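# Sharp Cost Laws for Certified Active Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer that probes a finite-state system through a noisy sensor cannot in general repeat a measurement. Each action moves the state, and some actions erase the difference between two candidates for good. Without noise, finding either the initial or the current state of an $n$-state machine costs $n(n-1)/2$ actions in the worst case. We determine the corresponding costs with noise, no reset, and error probability $\alpha$.

The initial state can be identified with vanishing error exactly when the machine has a distinguishing tree that never merges candidates, and this is decidable in polynomial time. The worst-case expected cost is then $\lfloor n^2/4\rfloor\log(1/\alpha)/\kappa$ to first order, uniformly in $n$, where $\kappa$ is the least divergence between two sensor laws.

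For the current state of a reduced, strongly connected machine, confidence has an additive price: the cost is $\Theta(n^2+n\log(1/\alpha))$. This rests on a combinatorial theorem that every state can be confirmed by a word of length less than $3n$. Without strong connectivity the cost rises to $\Theta(n^2\log(1/\alpha))$.

## 1 Introduction

How many actions does it take to find the state of a known finite system? Moore (1956) posed this question, and for exact sensors the answer is classical. The current state of a reduced $n$-state machine can be found in $n(n-1)/2$ steps (Hibbard, 1961). The same bound holds for the initial state whenever it can be found at all, and feasibility can be tested in polynomial time (Sokolovskii, 1971; Rystsov, 1976; Lee and Yannakakis, 1994). Both bounds are tight.

Zhang and Xu (2026) ask the question for noisy sensors, under budgets for error and abstention. They place the cost between a pairwise information bound and the cost of a tree of certified tests, and identify the gap as their main open direction. Their lower bound does not grow with the number of states. Their upper bound takes the certified tests as given. The two bounds thus leave open when such tests exist, how to find them, and whether their cost is even polynomial. We answer these questions for state identification with deterministic transitions and any positive sensor channel.

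The first contribution is a sharp law for the initial state. A polynomial-time algorithm either proves that vanishing error is impossible or builds a tree of tests that can be repeated without a reset. If the longest repeated word in the tree has length $d$, then no run uses more than $n-d$ tests. This gives the constant $\lfloor n^2/4\rfloor$, and a machine with three actions attains it.

The second contribution is a linear bound on confirming a proposed current state. In a reduced, strongly connected machine, one word of length less than $3n$ exposes or absorbs every rival at once. Treating the rivals one at a time gives only a quadratic bound.

The third contribution is the resulting law for the current state. An observer that keeps confirming its leading candidate has optimal worst-case order. If the truth has rank $\rho$ in an untrusted ordering of the candidates, it pays $O(n(\rho+\log(n/\alpha)))$. This gives a cost guarantee for the nominal-first design proposed by Zhang and Xu.

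With $L=\log(1/\alpha)$, the results are as follows.

| Target | Machines | Worst-case expected cost |
|---|---|---|
| Initial state | observable | $\lfloor n^2/4\rfloor\,(L+O(\sqrt L))/\kappa$ |
| Current state | reduced, strongly connected | $\Theta(n^2+nL)$ |
| Current state | reduced | $\Theta(n^2L)$ |

All proofs are in Appendix A.

## 2 Problem formulation

### 2.1 Finite machine with a noisy sensor

A machine $M$ has a set $Z$ of $n\ge2$ states, finitely many actions and finitely many outputs. Action $a$ in state $z$ emits $\lambda(z,a)$ and leads to state $za$. For a word $u$ of actions, write $zu$ for the final state, $\lambda(z,u)$ for the output word, and $Bu=\{zu:z\in B\}$. The word is *injective on* $B$ if $|Bu|=|B|$.

Two states are *equivalent* if they emit the same output on every word. The machine is *reduced* if no two distinct states are equivalent. In that case any two states are separated by a word of length at most $n-1$ (Moore, 1956). The machine is *strongly connected* if every state is reachable from every other.

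The observer knows $M$ but not the initial state $h\in Z$. It sees each output $x$ through a known memoryless channel with finite alphabet. The channel has at least two rows $W_x$, and they are distinct and strictly positive. Every positive observation kernel $K(\cdot\mid z,a)$ that is not constant has this form. Put

$$
\kappa=\min_{x\ne x'}D_{\mathrm{KL}}(W_x\|W_{x'}),\qquad
b=\max_{x,x',y}\log\frac{W_x(y)}{W_{x'}(y)}.
$$

The constant $C$ and all implied constants depend only on $\kappa$ and $b$.

A policy chooses actions, stops at an almost surely finite time $N$, and then reports a value or abstains. It is $(\alpha,\beta)$-*valid* if, for every $h$, it errs with probability at most $\alpha$ and abstains with probability at most $\beta$. Following Zhang and Xu, with unit action costs, define

$$
\mathsf{AO}_{\alpha,\beta}(M)=\inf_{\text{valid policies}}\ \max_{h\in Z}\mathbb E_hN .
$$

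We write $\mathsf{AO}^{\rm init}$ when the target is $h$, and $\mathsf{AO}^{\rm cur}$ when it is the state at time $N$. Our policies are deterministic and never abstain. Our lower bounds allow both randomization and abstention.

Throughout, $0<\alpha\le1/8$, $0\le\beta\le1/2$ and $L=\log(1/\alpha)$. Binary relative entropy is written $\mathrm{kl}$. In this range, $\mathrm{kl}(1-\alpha-\beta,\alpha)=\Theta(L)$.

### 2.2 Merge-free experiments

**Definition 2.1.** A *distinguishing tree* is a finite adaptive experiment that determines the initial state from noiseless outputs. It is *merge-free* if each action is injective on the set of states that the machine may occupy just before that action.

**Definition 2.2.** The machine is *observable* if $\mathsf{AO}^{\rm init}_{\alpha,0}(M)<\infty$ for every $\alpha$.

## 3 Worst-case observability theory

### 3.1 Exact existence criterion

**Theorem 3.1 (Observability through noise).** *The following are equivalent:*

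1. *$M$ is observable.*
2. *$M$ has a merge-free distinguishing tree.*
3. *Algorithm 1 succeeds on $M$.*

*Hence observability does not depend on the channel and is decidable in polynomial time. If it fails, no policy is valid when $(1+e^b)\alpha+\beta<n^{-2}$.*

Suppose the sensor reads the state just reached, so that $\lambda(z,a)$ depends only on $a$ and $za$. Then two merging states emit the same output, and every distinguishing tree is merge-free. For such sensors, noise never destroys observability, however irreversible the actions are.

### 3.2 Initial-state law

**Theorem 3.2 (Sharp initial-state cost).** *Let $I_n(\alpha,\beta)$ be the supremum of $\mathsf{AO}^{\rm init}_{\alpha,\beta}$ over observable $n$-state machines. For every $n\ge2$,*

$$
\Big\lfloor\frac{n^2}{4}\Big\rfloor\frac{\mathrm{kl}(1-\alpha-\beta,\alpha)}{\kappa}
\ \le\ I_n(\alpha,\beta)\ \le\
\Big\lfloor\frac{n^2}{4}\Big\rfloor\frac{L}{\kappa}+Cn^2\sqrt L .
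$$

*The lower bound holds for a strongly connected machine with three actions and two outputs.*

Since $\mathrm{kl}(1-\alpha,\alpha)\ge L-1$, the ratio of $I_n(\alpha,0)$ to $\lfloor n^2/4\rfloor L/\kappa$ tends to one as $\alpha\to0$, uniformly in $n$.

The same construction handles errors that follow no probability law.

**Corollary 3.3 (Adversarial errors).** *Suppose instead that an adversary may alter at most $e\ge1$ outputs. The worst-case number of actions needed to identify the initial state of an observable $n$-state machine is $\lfloor (n+1)^2/4\rfloor\,e+O(n^2)$.*

### 3.3 Current-state law

A word $w$ *confirms* a state $z$ if, for every $z'\in Z$,

$$
\lambda(z',w)=\lambda(z,w)\quad\Longrightarrow\quad z'w=zw .
$$

**Theorem 3.4 (Linear confirmation).** *In a reduced $n$-state machine, some state is confirmed by a word of length less than $2n$. If the machine is also strongly connected, every state is confirmed by a word of length less than $3n$. These words can be found in polynomial time.*

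If in addition all actions are permutations, states cannot merge. Every state then has a unique input/output sequence of length less than $3n$.

**Theorem 3.5 (Current-state cost).** *Uniformly in $n$, $\alpha$ and $\beta$, the supremum of $\mathsf{AO}^{\rm cur}_{\alpha,\beta}$ is*

1. *$\Theta(n^2+nL)$ over reduced, strongly connected $n$-state machines;*
2. *$\Theta(n^2L)$ over all reduced $n$-state machines.*

The upper bounds extend to every task defined on the current state. Let $M$ be any machine and $\tau$ any labelling of $Z$. Let $\mathsf D(\tau)$ be the least depth of a noiseless adaptive experiment that, from any initial state, reports the label of its final state. Let $\bar M$ be the quotient of $M$ by state equivalence, with $\bar n$ states.

**Corollary 3.6 (Task-conditioned cost).** *The noisy cost of reporting the current label is at most $\mathsf D(\tau)+C\bar n^2L$. If $\bar M$ is strongly connected, it is at most*

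$$
\mathsf D(\tau)+C(\bar n^2+\bar nL).
$$

*If $\mathsf D(\tau)=\infty$, no policy is valid when $\alpha+\beta<1/n$.*

## 4 Certified observer construction

### 4.1 Repeatable splitting tree

**Definition 4.1.** A *repeatable test* for $U\subseteq Z$ consists of two words $(u,w)$ and a partition of $U$ into at least two classes. For every $j\ge0$, it must satisfy:

- $uw^j$ is injective on $U$;
- for $z,z'\in U$, we have $\lambda(zuw^j,w)=\lambda(z'uw^j,w)$ exactly when $z$ and $z'$ are in the same class.

Each application of $w$ is a *round*, and $|w|$ is the *width* of the test.

Algorithm 1 grows a tree of subsets of $Z$. Each internal node carries a repeatable test whose classes are its children. The leaves always partition $Z$.

**Algorithm 1 (Repeatable splitting tree).** Start with the root $Z$. While some leaf has at least two states, perform the first applicable step.

1. **Transfer.** Suppose an action $a$ is injective on a leaf $S$, and $Sa$ is not contained in a leaf. Let $U$ be the smallest node containing $Sa$, with test $(u,w)$. Give $S$ the test $(au,w)$, classifying $z\in S$ by the child of $U$ that contains $za$.

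2. **Loop.** Otherwise the partition is *closed*: every action injective on a leaf maps it into a leaf. Let $s$ be the largest leaf size. Form a directed graph on the leaves of size $s$, with an edge $S\to Sa$ for each action $a$ injective on $S$. Call the edge *informative* if $\lambda(\cdot,a)$ is not constant on $S$.

   If no informative edge lies on a cycle, **fail**. Otherwise choose a simple cycle $S_0,\dots,S_{k-1}$ containing an informative edge, with actions $a_0,\dots,a_{k-1}$. Put
   $$v_i=a_i\cdots a_{k-1}a_0\cdots a_{i-1}.$$
   Split each $S_i$ according to the infinite output sequence under $v_iv_i\cdots$. All the $S_i$ split into the same number $r\ge2$ of classes. Give $S_i$ the test with empty prefix and repeated word $v_i^{\,r-1}$.

### 4.2 Sequential traversal

A *traversal* of the completed tree maintains a set $B$ of current states, initially $Z$. While $|B|>1$, it does the following:

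1. Take the test $(u,w)$ of the smallest node containing $B$.
2. Apply $u$, followed by some number $R\ge1$ of rounds.
3. Select a class $V$ that meets $B$, and replace $B$ by $(B\cap V)uw^R$.

Every word applied is injective on $B$. Each state of $B$ therefore descends from a unique retained initial state, which we call a *survivor*.

**Theorem 4.2 (Width–depth tradeoff).** *Let $d$ be the largest width in the tree. Every traversal uses at most $n-d$ tests, whichever classes it selects. In particular, the widths of its tests sum to at most $\lfloor n^2/4\rfloor$.*

To select a class from noisy data, let $B_1,\dots,B_q$ be the nonempty intersections of $B$ with the classes. Set

$$
L'=\log(2/\alpha),\qquad m_j=|B_j|,\qquad T_j=L'+\log\big((q-1)m_j(m_j+1)\big).
$$

Let $\Lambda(i,j)$ be the log-likelihood ratio of class $i$ to class $j$, computed from the rounds of the present test. Select class $i$ after the first round at which $\Lambda(i,j)\ge T_j$ for every $j\ne i$.

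The observer reports the last survivor. If the total number of rounds would exceed a cap $K=O(nL)$, fixed in Appendix A.4, it stops and reports an arbitrary survivor.

### 4.3 Nominal-first confirmation

Let $M$ be reduced and strongly connected. Order the initial states as $h_1,\dots,h_n$ in any way, for instance with a nominal candidate first and the rest sorted by score. Put $\gamma=2b^2/\kappa$.

**Algorithm 2 (Confirm the leader).** For each $j$, maintain the propagated state $z_j$ of $h_j$. Also maintain the weight $\mu_j$, equal to $j^{-\gamma}$ times the likelihood of all observations under $h_j$. Repeat:

1. Let the *leader* $\ell$ be the least index of largest weight.
2. If $\mu_j\le\alpha n^{-\gamma-1}\mu_\ell$ for every $j$ with $z_j\ne z_\ell$, report $z_\ell$ and stop.
3. Otherwise apply the word of Theorem 3.4 that confirms $z_\ell$.

**Theorem 4.3 (Rank-sensitive recovery).** *Algorithm 2 is $(\alpha,0)$-valid for the current state, and for every $\rho$,*

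$$
\mathbb E_{h_\rho}N\le Cn\big(\rho+\log(n/\alpha)\big).
$$

The ordering affects only the cost. The error guarantee holds for all $n$ initial states.

## 5 Extremal systems

Fix outputs $x_0,x_1$ with $D_{\mathrm{KL}}(W_{x_0}\|W_{x_1})=\kappa$. Both families below have a ring $c_0,\dots,c_{m-1}$ and a pool $p_1,\dots,p_q$. The action `turn` sends $c_i$ to $c_{i+1\bmod m}$ and fixes all other states. A `turn` that arrives at $c_0$ emits $x_1$. Every other transition emits $x_0$.

**The loader.** Add a state $o$, so that $n=m+q+1$, and write $p_0=c_0$. There are two further actions:

- `load` sends $p_j$ to $p_{j-1}$ for $j\ge1$, and sends the ring and $o$ to $o$.
- `clear` sends every state to $p_q$.

Pool candidates must be tested one at a time, because loading the next one erases the previous one. Each informative reading costs $m$ turns.

**The exchanger.** Here $n=m+q$. For each $j$, the action $\texttt{swap}_j$ sends $p_j$ to $c_0$, sends the whole ring to $p_j$, and fixes the other states. The ring can hold only one of the candidates $c_0,p_1,\dots,p_q$ at a time.

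The loader also measures the gap left by the pairwise bound of Zhang and Xu. For a binary symmetric channel, that bound equals $\mathrm{kl}(1-\alpha-\beta,\alpha)/\kappa$ on every observable machine. By Theorem 3.2, with $\beta=0$ and $\alpha\to0$, the worst-case ratio of the true cost to that bound tends to exactly $\lfloor n^2/4\rfloor$.

## 6 Related work

Algorithm 1 follows the splitting tree of Lee and Yannakakis (1994). The transfer step and the obstruction among largest blocks come from their noiseless construction. The loop step and the width–depth tradeoff are added here. Theorem 3.4 combines Moore's partitions with a new potential, and keeps the smaller part of each split in the manner of Hopcroft (1971). We know of no earlier linear bound for confirming words.

Dean et al. (1995) overcome output noise without a reset by repeating a word until the machine enters a cycle. They assume that a preset distinguishing sequence is given. Ron and Rubinfeld (1997) develop the technique for learning automata. Our loop step uses the same idea, but needs no preset sequence, which may be absent or exponentially long.

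Sequential design gives optimal rates for a fixed model when experiments remain available (Wald, 1947; Chernoff, 1959; Naghshvar and Javidi, 2013; Nitinawarat and Veeravalli, 2015). Our likelihood thresholds and the rule of following the leader belong to that tradition. Kazeminajafabadi et al. (2026) study irreversible probes, show that they can prevent identification, and give a stopping rule and a finite-horizon planner. These works do not determine the worst-case dependence on the number of states.

Separating search from confirmation is familiar from feedback coding (Yamamoto and Itoh, 1979). The tournament in Appendix A.8 adapts one of Feige et al. (1994).

In verification, Raskin and Sankur (2014) observed that an environment can be learned by remaining in an informative end component. Chatterjee et al. (2025) prove that limit-sure winning is PSPACE-complete for multiple-environment MDPs. Fijalkow et al. (2026) approximate reachability values for a class of POMDPs that contains our model. The polynomial-time test in Theorem 3.1 relies on the requirement that every state be identified.

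## 7 Limitations

Transitions are deterministic, and both the machine and the channel are known. The laws are worst-case statements, so a particular machine may admit a cheaper policy than ours. The initial-state upper bound applies to any coarser task or smaller candidate set on an observable machine. It does not cover such tasks on other machines.

We do not determine the leading constants in Theorem 3.5, or whether the term $n\log n$ in Theorem 4.3 is needed for small ranks. No experiments are reported.

## 8 Conclusion

Initial-state and current-state identification have the same worst-case cost without noise, and noise separates them. For the initial state, each further unit of $\log(1/\alpha)$ costs $\lfloor n^2/4\rfloor/\kappa$ actions in the worst case, to first order. For the current state of a reduced, strongly connected machine, it costs only $\Theta(n)$. Observers built in polynomial time achieve both laws.

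## Appendix A. Proofs

### A.1 Standard tools

Fix a policy and initial states $h,g$. Let $\Lambda_t(h,g)$ be the log-likelihood ratio of $h$ to $g$ after $t$ steps. Let $J_t(h,g)$ count the *disagreements* so far, meaning the steps at which their noiseless outputs differ under the executed actions. Put

$$
\theta_0=\kappa/b^2,\qquad \psi(\theta)=\theta\kappa-\theta^2b^2/2\ \ge\ \theta\kappa/2\qquad(0<\theta\le\theta_0).
$$

Under $h$, the process $e^{\Lambda_t(g,h)}$ is a martingale. At a disagreement, the increment of $\Lambda_t(h,g)$ lies in $[-b,b]$ and has conditional mean at least $\kappa$. At other steps it is zero. By Hoeffding's lemma, $\exp(-\theta\Lambda_t(h,g)+\psi(\theta)J_t(h,g))$ is a supermartingale. Ville's inequality gives, for every real $T$ and every $i\ge0$,

$$
\Pr_h\big(\exists t:\ \Lambda_t(g,h)\ge T\big)\le e^{-T},\tag{1}
$$

$$
\Pr_h\big(\exists t:\ J_t(h,g)\ge i,\ \Lambda_t(h,g)\le T\big)\le e^{\theta T-i\psi(\theta)}.\tag{2}
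$$

Both bounds hold conditionally on the past if the statistics are restarted at a stopping time. To sum tails we use, for $\psi>0$,

$$
\sum_{i\ge0}\min(1,e^{a-i\psi})\le
\begin{cases}1+(a+1)/\psi,&a\ge0,\\ e^a(1+1/\psi),&a<0.\end{cases}\tag{3}
$$

**Change of measure.** Suppose $\mathbb E_hN<\infty$, and some event determined by the stopped transcript and report has probability at least $1-\alpha-\beta$ under $h$ and at most $\alpha$ under $g$. Data processing and the chain rule give, as in Zhang and Xu (2026),

$$
\mathrm{kl}(1-\alpha-\beta,\alpha)\le\mathbb E_h\sum_{t\le N}D_{\mathrm{KL}}\big(W_{x_t^h}\|W_{x_t^g}\big),\tag{4}
$$

where $x_t^h$ is the noiseless output at time $t$ from initial state $h$.

**Freezing the noise.** Draw independent variables $Y_{t,x}\sim W_x$ for all $t$ and $x$, and show the policy $Y_{t,x}$ when the output at time $t$ is $x$. Fixing this array and the policy's own randomness leaves a deterministic policy for noiseless outputs.

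### A.2 Proof of the existence criterion

**The tests are repeatable.** A transferred test inherits both properties of Definition 4.1. It has at least two classes because $Sa$ meets at least two children of $U$.

In a loop step, $v_i$ permutes $S_i$, so the output sequence of each $z\in S_i$ is purely periodic. The sequence of $za_i\in S_{i+1}$ is its shift by one letter, with indices taken modulo $k$. Purely periodic sequences are equal exactly when their shifts are equal. Hence $a_i$ maps the classes of $S_i$ bijectively to those of $S_{i+1}$. All the $S_i$ therefore have the same number $r$ of classes, and $r\ge2$ because one edge is informative.

Regard the classes of $S_i$ as states of a machine with the single action $v_i$ and output $\lambda(\cdot,v_i)$. This machine is reduced and has $r$ states. By Moore's bound, $v_i^{r-1}$ gives different outputs on different classes. Since $v_i$ permutes the classes, this remains true in every later round.

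Each step increases the number of leaves, so there are at most $n-1$ steps. Each takes polynomial time. Every prefix $u$ has length less than $n$, because a transfer adds one letter to an earlier prefix.

**Success implies statements 1 and 2.** A noiseless traversal with one round per test is a merge-free distinguishing tree. Observability follows from Appendix A.4.

**Failure excludes both.** Take a terminal strongly connected component of the graph in the failed loop step. Every edge out of one of its vertices lies on a cycle, so none is informative. Let $S$ be a leaf in this component; then $|S|\ge2$. As long as each action is injective on the current image of $S$, that image stays in the component and all initial states in $S$ emit the same outputs. No merge-free tree can therefore separate them.

Now take a valid noisy policy. Consider the first moment at which it either stops or chooses an action that is not injective on the image of $S$. Up to that moment the transcript has the same law for all initial states in $S$. Mark a pair in $S$ that the action merges, or a fixed pair if the policy stops.

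Some pair $\{h,g\}$ is marked on an event $E$ of probability at least $n^{-2}$. On $E$ these states disagree at most once in the whole run. Hence

$$
\alpha\ge\Pr_g(E,\text{ report }h)\ge e^{-b}\Pr_h(E,\text{ report }h)\ge e^{-b}(n^{-2}-\alpha-\beta).
$$

This is impossible when $(1+e^b)\alpha+\beta<n^{-2}$. ∎

### A.3 Proof of the width–depth tradeoff

Transfers preserve width, so $d$ is attained at a loop step. Fix such a step, with parameters $k,s,r$, so that $d=k(r-1)$. Let $\Pi$ be the closed partition just before it. Call the members of $\Pi$ *blocks*, and call a node *early* if it was split before this step. Early nodes and their children are unions of blocks.

**Claim.** If an early node $U$ has test $(u,w)$ and $S\subseteq U$ is a block, then $Suw^j$ lies in a single block for every $j$.

We use induction on the order in which nodes were split. Suppose $U$ was split by a loop. Each letter of that loop is injective on the corresponding node of its cycle, and hence on every block inside that node. Since $\Pi$ is closed, the letter maps such a block into a single block, which lies inside the next node of the cycle. Iterating proves the claim for $U$.

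Suppose $U$ was split by a transfer from $U'$ through the action $a$. By closedness, $Sa$ lies in a block $S'$. This block meets $U'$, so it is contained in $U'$. The induction hypothesis for $U'$ and $S'$ completes the proof of the claim.

Now follow a traversal. While $B$ meets at least two blocks, the smallest node containing it is early, and $B$ meets at least two of that node's children. Selecting one child strictly reduces the number of blocks met. By the claim, applying the test does not increase that number. After at most $|\Pi|-1$ tests, $B$ therefore lies in a single block $S$.

Every further test reduces $|B|$. We finish the count using

$$
n-|\Pi|=\sum_{S'\in\Pi}(|S'|-1).
$$

*Case 1: $S$ is not on the chosen cycle.* At most $|S|-1$ tests remain. The $k$ blocks on the cycle contribute $k(s-1)\ge d$ to the sum. So the total is at most

$$
|\Pi|-1+|S|-1\le n-1-k(s-1)<n-d.
$$

*Case 2: $S$ is on the cycle.* It has $r$ children, each of size at most $s-r+1$. Either $B$ already lies in a child, or the next test is that of $S$. In both cases at most one test brings $|B|$ down to at most $s-r+1$, and at most $s-r$ tests follow. Since $k\ge1$ and $s\ge r$, the total is at most

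$$
|\Pi|+s-r\le n-k(s-1)+(s-r)\le n-k(r-1)=n-d.
$$

Finally, $d(n-d)\le\lfloor n^2/4\rfloor$. ∎

### A.4 Proof of the initial-state upper bound

Fix the initial state $h$ and first ignore the cap. Call a test *sound* if $h$ is a survivor when it begins.

**Wrong selections.** In a sound test, let $j$ be the true class. By (1), another class is selected with conditional probability at most

$$
(q-1)e^{-T_j}=\frac{\alpha/2}{m_j(m_j+1)}.
$$

The size $m_j$ strictly decreases from one sound test to the next, and $\sum_{m\ge1}1/(m(m+1))=1$. So $h$ is discarded with probability at most $\alpha/2$.

**Length of a sound test.** Put $\Delta=|B|-m_j\ge1$. The values of $\Delta$ over all sound tests sum to at most $n-1$. For $i\ne j$, both $q-1$ and $m_i$ are at most $\Delta$, so $T_i\le L'+3\Delta$.

Suppose the test takes $R>t$ rounds. Then after $t$ rounds some $i\ne j$ has $\Lambda(j,i)<T_i$, although the two classes have disagreed at least $t$ times. By (2) and a union bound,

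$$
\Pr(R>t\mid\text{past})\le e^{a-t\psi(\theta)},\qquad a=\theta L'+(3\theta+1)\Delta.\tag{5}
$$

**The cap.** Take $\theta=\theta_0$ and $\xi=\psi(\theta_0)(R-1)-a$. By (5), $\Pr(\xi>x\mid\text{past})\le e^{-x}$ for $x\ge0$. Hence $\mathbb E[e^{\xi/2}\mid\text{past}]\le2$. There are at most $n$ sound tests, so

$$
\Pr\Big(\sum\xi>2n+2L'\Big)\le2^ne^{-n-L'}\le\alpha/2.
$$

Outside this event, the sound tests use at most

$$
K=\Big\lceil n+\frac{n\theta_0L'+(3\theta_0+3)n+2L'}{\psi(\theta_0)}\Big\rceil
$$

rounds. With this cap, the total error probability is at most $\alpha$.

**Expected cost.** The prefixes cost at most $n^2$ in total. Unsound tests use at most $K\alpha/2=O(n)$ rounds in expectation. By Theorem 4.2, (3) and (5), the expected number of rounds in sound tests is at most

$$
(n-d)\Big(1+\frac{\theta L'+1}{\psi(\theta)}\Big)+\frac{(3\theta+1)n}{\psi(\theta)}
$$

for every $\theta\in(0,\theta_0]$. Choose $\theta=\theta_0/\sqrt{L'}$. Then $\theta/\psi(\theta)\le(1+1/\sqrt{L'})/\kappa$ and $1/\psi(\theta)=O(\sqrt L)$. Each round costs at most $d$, so

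$$
\mathbb E_hN\le d(n-d)\,L/\kappa+O(n^2\sqrt L).\qquad∎
$$

### A.5 Proof of the initial-state lower bound and the adversarial bound

The loader is strongly connected: `clear` leads to $p_q$, from which loads and turns reach every state. It also has a merge-free distinguishing tree. Apply $m$ turns. If $x_1$ appears, its time identifies the state. Otherwise the machine is not on the ring, so `load` is injective on the remaining candidates; apply it and repeat.

Run any policy from $o$, and compare it with the initial state $p_j$, where $0\le j\le q$. The two disagree only before the first `clear`, and only while exactly $j$ loads have been applied. In that period they disagree at every $m$-th turn. The periods for different $j$ are disjoint, so on every run

$$
N\ge m\sum_{j=0}^qJ_N(o,p_j).\tag{6}
$$

At each disagreement, the run from $o$ emits $x_0$ and the run from $p_j$ emits $x_1$. For a valid policy of finite cost, (4) applied to the event "report $o$" gives

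$$
\kappa\,\mathbb E_oJ_N(o,p_j)\ge\mathrm{kl}(1-\alpha-\beta,\alpha).
$$

There are $q+1=n-m$ terms in (6). Taking $m=\lfloor n/2\rfloor$ completes the proof of Theorem 3.2. ∎

For the upper bound in Corollary 3.3, repeat each test until only one class has at most $e$ mismatches in that test. The true class is never lost. Each unaltered round adds a mismatch to every other class. A test with $e_i$ altered outputs therefore takes at most $e+1+e_i$ rounds. By Theorem 4.2, the total length is at most

$$
n^2+d\big((n-d)(e+1)+e\big)\le\lfloor(n+1)^2/4\rfloor\,e+2n^2 .
$$

For the lower bound, use the loader with $m=\lfloor(n+1)/2\rfloor$. If every answer is $x_0$, a correct policy cannot stop until $J(o,p_j)\ge e+1$ for every $j$. Follow that run up to the $e$-th disagreement of $p_q$. By then all disagreements of the other $p_j$ have taken place.

Now answer $x_1$ at the next $e$ disagreements of $p_q$, and answer truthfully for $o$ at all other steps. Both $o$ and $p_q$ remain consistent until their $(2e+1)$-st disagreement. By (6),

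$$
N\ge m(n-m+1)e=\lfloor(n+1)^2/4\rfloor\,e.\qquad∎
$$

### A.6 Proof of linear confirmation

Say that a word $u$ *splits* $B$ if $\lambda(\cdot,u)$ is not constant on $B$.

**Lemma A.1 (Balanced splits are short).** *Let $u$ be a shortest word that splits $B\subseteq Z$. Suppose two of its output classes $P,Q\subseteq B$ satisfy $|Pu|\ge s$ and $|Qu|\ge s$. Then $(|u|+1)s\le n$.*

*Proof.* Let $t=|u|$. Let $\Pi_j$ be the partition of $Z$ by outputs on all words of length at most $j$, and define

$$
\Phi_j=\sum_{S\in\Pi_j}\min(|S|,s).
$$

Then $\Phi_0=s$ and $\Phi_t\le n$. Splitting a block never decreases its contribution to this sum.

Fix $1\le j\le t$, and let $v$ be the prefix of $u$ of length $t-j$. The set $Bv$ lies in one block $S$ of $\Pi_{j-1}$, since otherwise a word shorter than $u$ would split $B$. The prefix $v$ does not split $B$, so the last $j$ letters of $u$ separate every state of $Pv$ from every state of $Qv$.

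The blocks of $\Pi_j$ that meet $Pv$ and those that meet $Qv$ thus form disjoint families inside $S$. Each family contributes at least $s$ to $\Phi_j$, because $|Pv|\ge|Pu|\ge s$ and likewise for $Q$. The block $S$ contributed only $s$ to $\Phi_{j-1}$. Hence $\Phi_j\ge\Phi_{j-1}+s$. Summing over $j$ gives $n\ge(t+1)s$. ∎

Let $M$ be reduced, and start with $B_0=Z$. Given $B_{i-1}$ with at least two states, let $u_i$ be a shortest word that splits it. Among its output classes choose one whose image under $u_i$ is smallest, and let $B_i$ be that image. There are at least two classes, so this choice and Lemma A.1 give

$$
|B_i|\le|B_{i-1}|/2,\qquad |u_i|<n/|B_i|.
$$

The process ends with a singleton $B_f$, and $|B_{f-i}|\ge2^i$. Thus $w=u_1\cdots u_f$ has length less than $n\sum_{i\ge0}2^{-i}=2n$.

By induction, $B_i$ is the set of states reached under $u_1\cdots u_i$ from those initial states that emit the chosen outputs. So some state $z^*$ emits the whole chosen output word, and every state that does so ends at $z^*w$. That is, $w$ confirms $z^*$.

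If $M$ is strongly connected, any state $z$ reaches $z^*$ by a word $v$ of length at most $n-1$. Then $vw$ confirms $z$. Shortest splitting words can be found by breadth-first search on pairs of states. ∎

### A.7 Proof of rank-sensitive recovery

Let $h_\rho$ be the initial state. Use $\theta=\theta_0$ and $\psi=\psi(\theta_0)$, so that $\gamma\theta=2$. Here a *round* means one execution of step 3 of Algorithm 2.

**Error.** A wrong report requires $\mu_\rho\le\alpha n^{-\gamma-1}\mu_\ell$ for some $\ell$. This implies $\Lambda_t(h_\ell,h_\rho)\ge\log(n/\alpha)$. By (1) and a union bound, it has probability at most $\alpha$.

**Rounds with a wrong leader.** Fix $j\ne\rho$ and count the rounds led by $j$ that begin with $z_j\ne z_\rho$. Each either merges the two states permanently or produces a disagreement between them. At the start of the $(i+1)$-st such round, therefore, $J_t(h_\rho,h_j)\ge i$. Also $\mu_j\ge\mu_\rho$, which means $\Lambda_t(h_\rho,h_j)\le\gamma\log(\rho/j)$.

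By (2), that round occurs with probability at most $(\rho/j)^2e^{-i\psi}$. Now apply (3) and the bounds

$$
\sum_{j<\rho}\log(\rho/j)\le\rho,\qquad\sum_{j>\rho}(\rho/j)^2\le\rho .
$$

The expected number of rounds with a wrong leader is $O(\rho)$.

**Rounds with $z_\ell=z_\rho$.** In each of these, every candidate either ends at the true state or disagrees with the truth. At the start of the $(i+1)$-st such round the stopping test has failed. So some $j$ has $z_j\ne z_\rho$ and $\mu_j>\alpha n^{-\gamma-1}\mu_\rho$. For this $j$,

$$
J_t(h_\rho,h_j)\ge i,\qquad\Lambda_t(h_\rho,h_j)\le L+(2\gamma+1)\log n .
$$

By (2), a union bound over $j$, and (3), the expected number of these rounds is $O(L+\log n)$.

Each round has fewer than $3n$ actions. ∎

### A.8 Proof of the current-state law

**Upper bounds.** For strongly connected machines, apply Theorem 4.3 with $\rho\le n$.

For a general reduced machine, run a knockout tournament among the $n$ propagated candidates. A match at level $j\ge1$ applies $t_j=\lceil(L+j)/\psi(\theta_0)\rceil$ words in succession. Each word has length at most $n-1$ and separates the present states of the two contestants. If those states ever coincide, the match ends and either contestant advances. Otherwise the contestant with the larger likelihood on the data of that match advances.

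By (2) with $T=0$, a contestant at the true state loses to one at a different state with conditional probability at most $\alpha e^{-j}$. Following one contestant at the true state through the levels bounds the error by $\alpha$. Level $j$ has at most $n/2^{j-1}$ matches, so the cost is at most

$$
\sum_{j\ge1}n^2\,2^{1-j}\,t_j=O(n^2L).
$$

**Lower bound for strongly connected machines.** Take the exchanger with $m=\lfloor n/2\rfloor$ and $q=n-m$. It is strongly connected. It is reduced because $\texttt{turn}^m$ separates each ring state from all other states, and $\texttt{swap}_j\,\texttt{turn}^m$ separates $p_j$ from the rest of the pool.

Call the initial states $c_0,p_1,\dots,p_q$ *tokens*. At all times their images fill the pool and one ring position. They never merge, so a correct report of the current state identifies the token.

Call a step a *query* if it is a turn that brings the token on the ring to $c_0$. At a query, that token emits $x_1$ and the others emit $x_0$. At every other step all tokens emit $x_0$. If $Q$ is the number of queries, then $N\ge mQ$.

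For distinct tokens $h,g$, apply (4) to the event that the report equals the propagated state of $h$. Each query contributes at most $b$, so $\mathbb E_hQ=\Omega(L)$.

Next choose the token uniformly and freeze the noise. Consider the run in which all noiseless outputs are $x_0$. Its first $t$ queries involve at most $t$ tokens. Any other token for which the policy stops within $t$ queries follows this same run, and at most one such token is reported correctly. Hence

$$
\Pr(\text{correct and }Q\le t)\le\frac{t+1}{q+1}.
$$

A valid policy is correct with probability at least $3/8$. If $q\ge7$, taking $t=\lfloor(q+1)/8\rfloor-1$ gives $\Pr(Q>t)\ge1/4$, so some token has $\mathbb EQ=\Omega(n)$. For smaller $q$, the bound $\Omega(L)$ already covers this term. Thus $\max_h\mathbb E_hN=\Omega(n^2+nL)$.

**Lower bound for reduced machines.** Take the exchanger with $m=\lfloor n/2\rfloor$ and $q=n-m-1$. Add a state $o$ that is fixed by every action and always emits $x_0$. The machine is still reduced, and no token ever reaches $o$.

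Each query is a disagreement between $o$ and exactly one token, so $Q=\sum_gJ_N(o,g)$, summed over the $q+1$ tokens. Applying (4) to each token, with the event "report $o$", gives

$$
\mathbb E_oN\ge m(q+1)\,\frac{\mathrm{kl}(1-\alpha-\beta,\alpha)}{\kappa}=\Omega(n^2L).\qquad∎
$$

### A.9 Proof of the task-conditioned bound

The quotient $\bar M$ is reduced and produces the same outputs as $M$. Use Theorem 3.5 to find the equivalence class of the current state with error at most $\alpha$; if $\bar n=1$, there is nothing to find. This class determines all future noiseless outputs. Now execute an optimal noiseless experiment for $\tau$, feeding it those predicted outputs. It costs at most $\mathsf D(\tau)$ and is correct whenever the class was correct.

Conversely, suppose a policy is valid with $\alpha+\beta<1/n$. Freeze the noise. By a union bound over the initial states, some realization gives a deterministic policy that stops and is correct from all $n$ of them. This is a finite noiseless experiment, so $\mathsf D(\tau)<\infty$. ∎
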